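# A UNIVERSAL SIMULATION-BASED IMPLEMENTATION FOR COMMUNICATING MARKOV DECISION PROCESSES WITH COERCIVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single algorithm is shown to attain, almost surely, the minimal long-run average cost of every Markov decision process with countable state space and finitely many actions, provided the cost has finite sublevel sets and each state can be reached from any other at finite expected cost. The algorithm is given the costs, these sublevel sets and a simulator of the transitions. It is given no stabilizing policy, Lyapunov function or error bound, and no moment beyond the first is assumed. Under a growth condition and a Slater condition, it also meets finitely many average cost constraints and steers auxiliary costs exactly to prescribed values. Its work is almost surely polynomial in the elapsed time when the sublevel sets can be listed in polynomial time. Two constructions show the limits of this result. In the first, the optimal cost is finite but not computable, no implementable stationary policy has finite cost, and every implementable policy has infinite *expected* average cost. The second shows that the simulator is needed.

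## 1. INTRODUCTION:

Let a Markov decision process (MDP) be given, with countably infinite state space $S$, finite action space $U$, transition law $P$ and one-step cost $c$. With $\{X_n\}_1^\infty$ the states and $\{U_n\}_1^\infty$ the actions, the sample costs and the expected average cost of a policy $\pi$ are

$$J_n:=\frac1n\sum_{i=1}^n c(X_i,U_i),\qquad J(\pi):=\limsup_{n\to\infty}E^\pi J_n. \tag{1.1}$$

In queueing models the cost is usually *coercive*, i.e., its sublevel sets are finite. If in addition some stationary policy is irreducible and positive recurrent with finite cost, then an optimal stationary policy exists [3, 4]. The proofs rest on compactness and do not tell the controller what to do.

Makowski and Shwartz [12] singled out this kind of gap as the *implementation problem*. They call a policy implementable if an algorithm generates its actions on-line, and they ask for an implementable policy with the same cost as a given stationary one. They propose several solutions when a cost must be steered to a prescribed value, assuming that two implementable policies which bracket that value are already at hand. In a constrained MDP these two policies solve an infinite dynamic program, so the assumption contains much of the difficulty. The underlying question is whether the optimal cost can be implemented whenever the existence theorem applies. The following answers are obtained here.

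**(R1):** It can, in the sample path sense, given the costs, their sublevel sets and a simulator of $P$. One algorithm achieves the optimal limit of $J_n$ almost surely in every coercive model whose states communicate at finite expected cost. Constraints and steering targets are allowed under the conditions (H3)-(H4) below (Theorem 4.1).

**(R2):** It cannot in general be done by a stationary policy, nor for the expected criterion $J(\pi)$, even when the model is fully known. The algorithm may thus attain a cost which no algorithm can compute (Theorem 5.1).

**(R3):** The work up to time $n$ is almost surely polynomial in $n$ when the sublevel sets can be listed in polynomial time. No polynomial of fixed degree bounds the number of simulator calls needed for all such models (Theorems 4.1 and 5.2).

Earlier methods rely on more information about stability. Finite-state approximations converge under recurrence conditions which are uniform over policies [1], or under conditions on the approximating chains which must be checked model by model [18]. Finite linear programs approximate the optimal value under weaker conditions [7, 9], but a policy read off an approximate solution need not be stable. Value iteration has the same defect unless it is suitably initialized [5].

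The closest algorithmic results come from reinforcement learning. Shah, Xie and Xu [19] use a simulator and obtain stability, rather than optimality, when the optimal policy has a Lyapunov function with bounded increments. Liu, Xie and Modiano [11] need no simulator and come arbitrarily close to the optimal cost, but they are given a stabilizing policy and impose several drift conditions. The recent study [20] optimizes over the policies that satisfy a prescribed drift condition. Such information cannot always be produced by computation, since Gamarnik [6] showed that stability is undecidable for constrained random walks.

The main obstacle is that a policy computed from a finite part of the model may be unstable, and so can be used only for a limited time. The failure probabilities of the successive policies must then be summable, although no rate of convergence is available. The truncation used here bounds the probability of failure at level $m$ by a multiple of the *increase of the truncated optimal value* from level $m-1$ to level $m$, up to a summable error. These increases telescope, however slowly the values converge.

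The model is specified in Section 2 and the algorithm in Section 3. Section 4 establishes its convergence, and Section 5 contains the negative results.

As for notation, $z$ stands for a pair $(x,u)$. For a finite measure $\mu$ on $S\times U$, write $\mu(\phi):=\sum_z\mu(z)\phi(z)$ and $\mu(x):=\sum_u\mu(x,u)$, and let $\mu(1)$ be its total mass. The $\ell^1$ norm is $\|\cdot\|$, and $1[A]$ is the indicator of $A$.

## 2. MODEL AND ASSUMPTIONS:

A policy may use the past of the process and any auxiliary randomness. Given this information and $(X_n,U_n)=z$, the next state has law $p(\cdot\,|z)$. The initial state is arbitrary, and the cost is normalized so that $c\ge1$.

### The constrained problem

Let $d=(d^1,\dots,d^q)$ be auxiliary costs from which their target values have been subtracted, and let $D_n:=\frac1n\sum_{i\le n}d(X_i,U_i)$. The unconstrained case $q=0$ is allowed. For a given set of indices $\mathcal I$, define

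$$\mathcal C:=\{v\in\mathbb R^q:\ v^i\le0\text{ for }i\in\mathcal I,\quad v^i=0\text{ for }i\notin\mathcal I\}.$$

A sample path *meets the constraints* if $\operatorname{dist}(D_n,\mathcal C)\to0$. The indices in $\mathcal I$ are sample path constraints in the sense of Ross and Varadarajan [15], and the others are steering requirements.

Let $\mathcal M$ be the set of probability measures $\mu$ on $S\times U$ such that $\mu(c)<\infty$ and $\sum_z\mu(z)p(y|z)=\mu(y)$ for all $y$. These are the steady-state distributions of finite cost under randomized stationary policies. The optimal cost is

$$J^*:=\inf\{\mu(c):\ \mu\in\mathcal M,\ \mu(d)\in\mathcal C\}. \tag{2.1}$$

### The assumptions

A function $\phi\ge0$ is said to be $o(c)$ if $\phi-\epsilon c$ is bounded above for every $\epsilon>0$.

**(H1):** The set $\{z:c(z)<b\}$ is finite for every $b$.

**(H2):** For all $x\ne y$, some policy leads from $x$ to $y$ at a finite expected total cost $\Gamma(x,y)$.

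**(H3):** There is $M\ge1$ with $|d^i|\le Mc$ for all $i$. The negative part of each $d^i$ is $o(c)$, and so is its positive part when $i\notin\mathcal I$.

**(H4):** The origin is interior to the set $\{\mu(d)-v:\ \mu\in\mathcal M,\ v\in\mathcal C\}$.

Condition (H2) holds when some randomized stationary policy is irreducible and positive recurrent with finite average cost. For inequality constraints, (H4) is Slater's condition. When $q=0$, only (H1)-(H2) are needed. Indeed, (H4) then says that $\mathcal M$ is not empty, and the normalized occupation measure of a round trip $x\to y\to x$ belongs to $\mathcal M$.

### Implementable policies

The functions $c$ and $d$ are taken to be rational-valued. The controller observes the state, tosses fair coins, and has two sources of information about the model.

**(I1):** For any integer $b$, it can obtain the list of pairs with $c(z)<b$, together with the values of $c$ and $d$ on them.

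**(I2):** For any $z$, it can draw an independent sample from $p(\cdot\,|z)$ without affecting the system.

A policy is *implementable* if an algorithm with these resources almost surely produces each action after finitely many operations. None of the objects whose existence is asserted in (H2)-(H4) is given to the algorithm. The following condition serves only to bound its work.

**(H5):** The list in (I1) can be produced in time polynomial in $b$.

This holds, for instance, for a fixed number of queues with positive linear holding costs and polynomial-time auxiliary costs. A simulator call, a comparison of two states and a draw from a rational distribution on $U$ each count as one operation.

### A lower bound

The next fact is standard [3, 10], and explains why $J^*$ is the right target.

**Lemma 2.1.** *Assume (H1) and (H3). Under any policy the following holds a.s. Every sequence of times along which $J_n$ is bounded has a subsequence along which the empirical distribution of the pairs $(X_i,U_i)$ converges in norm to an element of $\mathcal M$. Moreover, $\liminf_nJ_n\ge J^*$ if the path meets the constraints.*

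**Proof:** The strong law for bounded martingale differences gives, a.s. for all $y$,

$$\frac1n\sum_{i\le n}\big(1[X_{i+1}=y]-p(y|X_i,U_i)\big)\to0 .$$

Where $J_n$ is bounded, the empirical distributions are tight by (H1). Any limit $\mu$ satisfies the balance equations, and Fatou's Lemma bounds $\mu(c)$ by the lower limit of $J_n$ along the subsequence. Functions which are $o(c)$ are uniformly integrable along it. Together with Fatou's Lemma for the positive parts of $d^i$, $i\in\mathcal I$, this gives $\mu(d)\in\mathcal C$ when the constraints are met. □

## 3. THE IMPLEMENTATION:

The algorithm works in stages. Stage $m$ is based on a finite model with cost budget $B:=2^m$, and will turn out to last about $B$ steps.

### Truncation by killing

For each level $m\ge1$, define on $S\times U$ the functions

$$t_m:=\min(1,c/B),\qquad s_m:=1-t_m,\qquad c_m:=B\big(t_m-\tfrac12t_m^2\big),\qquad d_m:=s_md. \tag{3.1}$$

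At level $m$, the process is thought of as being killed with probability $t_m(z)$ each time the pair $z$ is used. Clearly

$$t_m\ge1/B,\qquad \tfrac12Bt_m\le c_m\le Bt_m\le c,\qquad |d_m^i|\le MBt_m. \tag{3.2}$$

If a finite or infinite path $z_1,z_2,\dots$ has total cost $Z$, then $\min(1,Z/B)=\min(1,\sum_it_m(z_i))$, and therefore

$$\tfrac12\min(1,Z/B)\le1-\prod_is_m(z_i)\le\min(1,Z/B). \tag{3.3}$$

The set $S_m:=\{x:\min_uc(x,u)<B\}$ is finite. Outside $S_m$ one has $s_m=0$, $c_m=B/2$ and $d_m=0$. All states outside $S_m$ can thus be merged into one, and every computation at level $m$ is finite.

When level $m$ is first needed, the algorithm draws $N_m:=(|S_m|+1)^3|U|^2B^{10}$ samples for each $z$ in $S_m\times U$. It forms the empirical law $\hat P_m$ on the merged state space. For the analysis, regard $\hat P_m$ as a law on $S$ by spreading the mass outside $S_m$ in proportion to $p(\cdot\,|z)$, and put $\hat p_m(\cdot\,|x,u)=p(\cdot\,|x,u)$ for $x\notin S_m$.

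The expected $\ell^1$ error of each row is at most $((|S_m|+1)/N_m)^{1/2}$. By Markov's inequality, the bound

$$\sup_z\|\hat p_m(\cdot\,|z)-p(\cdot\,|z)\|\le B^{-4} \tag{3.4}$$

fails with probability at most $1/B$. It therefore holds a.s. for all large $m$.

### The linear programs

An *$m$-flow* for a transition law $Q$ is a finite nonnegative measure $\mu$ on $S\times U$ such that

$$\sum_z\mu(z)s_m(z)Q(y|z)\le\mu(y)\qquad\text{for all }y. \tag{3.5}$$

The program of level $m$ is

$$(\mathrm{LP}_m):\quad\text{minimize }\mu(c_m)\text{ over the }m\text{-flows for }\hat P_m\text{ with }\mu(1)=1,\ \mu(d_m)\in\mathcal C.$$

When it is feasible, let $j_m$ be its value and $\hat\mu_m$ a solution. Define the stationary policy $f_m(u|x):=\hat\mu_m(x,u)/\hat\mu_m(x)$, using a fixed action where $\hat\mu_m(x)=0$ and outside $S_m$. The dual program supplies a multiplier $\nu_m\in\mathbb R^q$, with $\nu_m\cdot v\le0$ for all $v$ in $\mathcal C$, such that

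$$\mu(L_m)\ge0\text{ for every }m\text{-flow }\mu\text{ for }\hat P_m,\qquad L_m:=c_m+\nu_m\cdot d_m-j_m. \tag{3.6}$$

The *core* of stage $m$ is computed from the preceding level:

$$K_m:=\{x\in S_{m-1}:\ L_{m-1}(x,u)<\tfrac12c_{m-1}(x,u)\text{ for some }u\}. \tag{3.7}$$

### Transfers

For $y$ in $S_k$, let $\hat\kappa_k(x,y)$ be the least probability of being killed before reaching $y$ from $x$, at level $k$ and under $\hat P_k$. Since $s_k\le1-2^{-k}$, this is a finite discounted problem. A linear program gives its value and an optimal stationary policy.

In stage $m$, a *transfer* to a state $y$ in $K_m$ consists of attempts, repeated until $y$ is reached. If the $i$-th attempt starts at $x$, the algorithm finds the least level $k\ge m+i-1$ with $\hat\kappa_k(x,y)\le1/8$. It follows the corresponding policy until $y$ is reached or the cost of the attempt reaches $2^k$. In the latter event the attempt is said to be *cut*.

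### Time-sharing of excursions

An *excursion* of stage $m$ starts in $K_m$. It follows $f_m$ until the next visit to $K_m$, or until its cost reaches $B$. It is *cut* if its cost is at least $B$.

The policy $\alpha$ executes the stages $m=2,3,\dots$ in turn, skipping stage $m$ if $(\mathrm{LP}_{m-1})$ or $(\mathrm{LP}_m)$ is infeasible. With $\ell:=2^{\lceil m/2\rceil}$, stage $m$ consists of the *rounds* $r=1,\dots,B/\ell$. In round $r$, each $x$ in $K_m$ receives the *quota*

$$n_r(x):=\lfloor r\ell\hat\mu_m(x)\rfloor-\lfloor(r-1)\ell\hat\mu_m(x)\rfloor. \tag{3.8}$$

The following rule is applied until all quotas are used up.

> If the current state has unused quota, spend one unit of it and run an excursion. Otherwise, transfer to the first listed state which has unused quota.

Time-sharing at return times is due to Altman and Shwartz [2, 12]. Quotas are used here because $f_m$ may have several recurrent classes, or none.

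## 4. A CONVERGENCE RESULT:

Conditions (H1)-(H4) are in force throughout this section. The simulator samples of all levels may be regarded as drawn in advance. They are held fixed, with (3.4) valid for large $m$. The meaning of "large" and the constants in $O(\cdot)$ may depend on these samples and on the model.

### Preliminary estimates

Let $\mu$ be an $m$-flow for $Q$. Write $\mu(x,u)=\mu(x)f(u|x)$, let $\beta\ge0$ be the slack in (3.5), and set

$$T(x,y):=\sum_uf(u|x)s_m(x,u)Q(y|x,u).$$

The rows of $T$ sum to at most $1-1/B$, so the state marginal of $\mu$ is $\beta(\mathrm{Id}-T)^{-1}$. The same $f$ and $\beta$ determine an $m$-flow for any other transition law, called the *partner* of $\mu$.

**Lemma 4.1.** *Assume (3.4). If $\mu$ is an $m$-flow for one of $P$ and $\hat P_m$, then its partner $\tilde\mu$ for the other satisfies $\|\tilde\mu-\mu\|\le B^{-3}\mu(1)$.*

**Proof:** The state marginals satisfy $\tilde\mu-\mu=\mu(\tilde T-T)(\mathrm{Id}-\tilde T)^{-1}$. The two operators on the right have norms at most $B^{-4}$ and $B$. □

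**Lemma 4.2.** *For large $m$, $(\mathrm{LP}_m)$ is feasible. The sequences $\{j_m\}$ and $\{\nu_m\}$ are bounded, and $\limsup_mj_m\le J^*$. Moreover, there are a constant $A\ge0$ and a finite set $K$ such that for large $m$,*

$$\nu_{m-1}\cdot d\ge-\tfrac18c-A,\qquad K_m\subseteq K,\qquad L_{m-1}\ge\tfrac18Bt_m\ \text{ outside }K_m\times U. \tag{4.1}$$

**Proof:** Any $\mu$ in $\mathcal M$ is an $m$-flow for $P$. Let $\mu^{(m)}$ be its partner, normalized to unit mass. Lemma 4.1 and dominated convergence give $\mu^{(m)}(c_m)\to\mu(c)$ and $\mu^{(m)}(d_m)\to\mu(d)$.

By (H4) there is $\eta>0$ such that each $\sigma\in\{-1,1\}^q$ admits $\mu_\sigma\in\mathcal M$ and $v_\sigma\in\mathcal C$ with $\mu_\sigma(d)-v_\sigma=2\eta\sigma$. For large $m$, the vectors $w_\sigma:=\mu_\sigma^{(m)}(d_m)-v_\sigma$ satisfy $\sigma^iw_\sigma^i\ge\eta$ for all $i$. There is one of them in each open orthant, so their convex hull contains the origin. The corresponding mixture of the $\mu_\sigma^{(m)}$ is feasible, and $0\le j_m\le\max_\sigma\mu_\sigma(c)+1$.

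Choose $\sigma$ with signs opposite to those of $\nu_m$. Then (3.6) gives

$$0\le\mu_\sigma^{(m)}(L_m)\le\mu_\sigma^{(m)}(c_m)-\eta\|\nu_m\|,$$

so $\{\nu_m\}$ is bounded. If $\mu$ is feasible in (2.1), then (3.6) applied to $\mu^{(m)}$ gives $j_m\le\mu(c)+o(1)$.

The first bound in (4.1) now follows from (H3), since $\nu_{m-1}^i\ge0$ for $i\in\mathcal I$. Consequently $L_{m-1}-\frac12c_{m-1}$ is at least $\frac18c-A-j_{m-1}$ where $c<B/2$, and it equals $\frac18B-j_{m-1}$ elsewhere. For large $m$ it is thus nonnegative outside a fixed finite set and outside $S_{m-1}\times U$. The remaining claims follow because $c_{m-1}\ge\frac14Bt_{m-1}\ge\frac14Bt_m$. □

### The telescoping bound

For $x$ in $K_m$, let $P_x$ and $E_x$ refer to the true chain started at $x$ and run under $f_m$, with pairs $z_1,z_2,\dots$. Define

$$\tau:=\inf\{i\ge1:X_{i+1}\in K_m\}\le\infty,\qquad Z:=\sum_{i\le\tau}c(z_i),\qquad W:=\min(1,Z/B).$$

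Below, $\phi$ is one of the functions $1,c,d^1,\dots,d^q$, and $\phi_m$ is the corresponding one of $1,c_m,d_m^1,\dots,d_m^q$. Put $Y^\phi:=\sum_{i\le\tau}\phi(z_i)$ if $Z<B$, and $Y^\phi:=0$ otherwise. Then $|Y^\phi|\le MBW$.

**Lemma 4.3.** *The sequence $\{j_m\}$ converges. There is a summable sequence $\{\epsilon_m\}$ such that for large $m$, all $\phi$ and all $y$ in $K_m$,*

$$B\sum_{x\in K_m}\hat\mu_m(x)E_xW^2\le\epsilon_m, \tag{4.2}$$

$$\Big|\sum_{x\in K_m}\hat\mu_m(x)E_xY^\phi-\hat\mu_m(\phi_m)\Big|\le\epsilon_m, \tag{4.3}$$

$$\sum_{x\in K_m}\hat\mu_m(x)P_x[Z<B,\ X_{\tau+1}=y]\le\hat\mu_m(y)+O(1/B). \tag{4.4}$$

**Proof:** Write $t=t_m$, and let $\mu$ be the partner of $\hat\mu_m$ for $P$, formed with the policy $f_m$. By Lemma 4.1 and (3.2), $\mu(t)=O(1/B)$. Since $\nu_{m-1}\cdot\hat\mu_m(d_m)\le0$, Lemma 4.1 also gives

$$\mu(c_m+\nu_{m-1}\cdot d_m-j_{m-1})\le j_m-j_{m-1}+O(B^{-2}). \tag{4.5}$$

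*(i): Comparing the costs at two levels.* If $t\le\frac12$, then $c_m-c_{m-1}=\frac12Bt^2$. If $t\ge\frac12$, then

$$c_m-c_{m-1}=\tfrac14Bt^2+\tfrac14B(3t-1)(1-t)\ge\tfrac14Bt^2 .$$

Also $s_m-s_{m-1}=\min(t,1-t)$, which is at most $t$ and vanishes unless $c=Bt<B$. The first bound in (4.1) therefore yields

$$c_m+\nu_{m-1}\cdot d_m-j_{m-1}\ \ge\ L_{m-1}+\tfrac18Bt^2-At.$$

Integrating against $\mu$ and using (4.5),

$$\mu(L_{m-1})+\tfrac18B\mu(t^2)\le j_m-j_{m-1}+O(1/B). \tag{4.6}$$

*(ii): Building a flow for the preceding level.* Let $\Pi_i:=\prod_{h<i}s_m(z_h)$ and $\Pi_i':=\prod_{h<i}s_{m-1}(z_h)$. Since $s_{m-1}=(1-2t)^+\le s_m^2$, one has $\Pi_i'\le\Pi_i^2$. Define two measures by

$$\mu^\circ(\psi):=\sum_{x\in K_m}\mu(x)E_x\sum_{i\le\tau}\Pi_i\psi(z_i),\qquad \mu'(\psi):=\sum_{x\in K_m}\mu(x)E_x\sum_{i\le\tau}\Pi_i'\psi(z_i).$$

Both agree with $\mu$ on $K_m\times U$. Iterating (3.5) at the states outside $K_m$ shows that $\mu^\circ\le\mu$, so $\mu'\le\mu^\circ\le\mu$.

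The measure $\mu'$ is an $(m-1)$-flow for $P$. Indeed, the required inequality is an equality for $y\notin K_m$, by construction. For $y\in K_m$,

$$\sum_z\mu'(z)s_{m-1}(z)p(y|z)\le\sum_z\mu(z)s_m(z)p(y|z)\le\mu(y)=\mu'(y).$$

As $\sup_z|L_{m-1}(z)|=O(B)$, Lemma 4.1 and (3.6) give $\mu'(L_{m-1})\ge-O(B^{-2})$. The measure $\mu-\mu'$ is carried outside $K_m\times U$, where $L_{m-1}\ge\frac18Bt$. Substitution in (4.6) gives

$$0\le\rho_m:=B\big[(\mu-\mu')(t)+\mu(t^2)\big]\le8(j_m-j_{m-1})+O(2^{-m}). \tag{4.7}$$

Since $\{j_m\}$ is bounded, it follows that $\sum_m\rho_m<\infty$ and that $\{j_m\}$ converges.

*(iii): The second moment.* From $1-\Pi_{i+1}=(1-\Pi_i)+t(z_i)\Pi_i$ one obtains

$$(1-\Pi_{\tau+1})^2=\sum_{i\le\tau}\big[2t(z_i)\Pi_i(1-\Pi_i)+t(z_i)^2\Pi_i^2\big]\le\sum_{i\le\tau}\big[2t(z_i)(\Pi_i-\Pi_i')+t(z_i)^2\Pi_i\big].$$

This holds also when $\tau=\infty$, with $\Pi_\infty=0$. By (3.3),

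$$\sum_{x\in K_m}\mu(x)E_xW^2\le8(\mu^\circ-\mu')(t)+4\mu^\circ(t^2)\le8\rho_m/B. \tag{4.8}$$

*(iv): The means.* On $\{Z<B\}$ one has $|\phi-\phi_m|\le Mct$ along the excursion. Hence

$$|\phi(z_i)-\Pi_i\phi_m(z_i)|\le Mc(z_i)\sum_{h\le i}t(z_h)\le Mc(z_i)W .$$

On $\{Z\ge B\}$ one has $W=1$ and $\sum_i\Pi_i|\phi_m(z_i)|\le MB\sum_i\Pi_it(z_i)\le MB$. In both cases

$$\Big|Y^\phi-\sum_{i\le\tau}\Pi_i\phi_m(z_i)\Big|\le MBW^2 .$$

Furthermore $|(\mu-\mu^\circ)(\phi_m)|\le MB(\mu-\mu')(t)\le M\rho_m$. With (4.8), this gives

$$\Big|\sum_{x\in K_m}\mu(x)E_xY^\phi-\mu(\phi_m)\Big|\le9M\rho_m. \tag{4.9}$$

*(v): The balance.* Split $1=\Pi_{\tau+1}+(1-\Pi_{\tau+1})$. For $y$ in $K_m$,

$$\sum_{x\in K_m}\mu(x)P_x[\tau<\infty,\ X_{\tau+1}=y]\le\sum_z\mu^\circ(z)s_m(z)p(y|z)+\mu^\circ(t)\le\mu(y)+O(1/B). \tag{4.10}$$

Finally $\|\mu-\hat\mu_m\|\le B^{-3}$, so (4.8)-(4.10) imply (4.2)-(4.4) with $\epsilon_m=9M\rho_m+O(B^{-2})$. □

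The use of a telescoping sum of optimal values recalls the "be the leader" argument of on-line optimization [8], and the role of bounded variation of discounted values in the work of Mertens and Neyman [13]. Here the discounting is by accumulated cost rather than by time. This is what makes the increments in (4.7) control the truncated second moments needed for a strong law.

### The cost of transfers

**Lemma 4.4.** *Every transfer ends a.s. after finitely many steps and operations. For large $m$, a transfer of stage $m$ which starts in $K$ makes its first attempt at level $m$. The cost $Z'$ of that attempt satisfies $E\min(1,Z'/B)=O(1/B)$, conditionally on the past.*

**Proof:** Let $k\ge2$ be a level at which (3.4) holds. Under a stationary policy, the probabilities of being killed before reaching $y$ solve a linear system whose matrix is $\mathrm{Id}-T$ restricted to $S\setminus\{y\}$. As in Lemma 4.1, they change by at most $2^{-3k}$ when $P$ is replaced by $\hat P_k$.

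Under $P$, the least such probability is attained by a stationary policy, since the problem is discounted. It is at most $2^{-k}\Gamma(x,y)$ by (3.3). Therefore

$$\hat\kappa_k(x,y)\le2^{-k}\Gamma(x,y)+2^{-3k},\qquad E\min(1,2^{-k}Z')\le2\big(\hat\kappa_k(x,y)+2^{-3k}\big),$$

where $Z'$ is the cost of an attempt from $x$ at level $k$.

By the first bound, each search for a level terminates. By the second, an attempt at such a level is cut with conditional probability less than $1/2$. The $i$-th attempt has level at least $m+i-1$, so the transfer ends a.s. The last two assertions follow because $\Gamma$ is bounded on pairs of states in $K$. □

The excursions of a stage can be generated in advance, as independent lists of i.i.d. excursions, one list for each $x$ in $K_m$. Since the quotas are not random, each round uses a fixed set of items from these lists.

**Lemma 4.5.** *The expected number of transfers in stage $m$ is $O(B^{3/4})$.*

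**Proof:** Fix a round, with quotas $n(y)$. Let $F$ be the number of its cut excursions and $a(y)$ the number of its uncut excursions which end at $y$. Put $\Delta:=\sum_y(a(y)-n(y))^+$.

Divide the excursions of the round into *runs*, starting a new run after each cut excursion and after each transfer. There are at least as many runs as transfers. A run ends either with a cut or at a state whose quota is used up. Let $b(y)$ count the runs which start at $y$, and $e(y)$ those which end uncut at $y$. Counting the consecutive excursions within a run that meet at $y$ gives

$$n(y)-b(y)=a(y)-e(y).$$

List $K_m$ as $y_1,y_2,\dots$ in the order in which the quotas are used up, with zero quotas first. Every run from $y_k$ but the last ends while $y_k$ still has quota. It thus ends with a cut or at some $y_h$ with $h<k$. Hence

$$b(y_k)\le1+F+\sum_{h<k}e(y_h)\le1+F+\Delta+\sum_{h<k}b(y_h),$$

and by induction the number of runs is at most $2^{|K|}(1+F+\Delta)$.

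Now $|n(x)-\ell\hat\mu_m(x)|\le1$. Thus (4.2) gives $EF=O(1)$, and (4.4) gives $Ea(y)\le n(y)+O(1)$. Being a sum of independent indicators, $a(y)$ has variance $O(\ell)$, so $E\Delta=O(\sqrt\ell)$. Summing over the $B/\ell$ rounds gives $O(B/\sqrt\ell)=O(B^{3/4})$. □

### The main result

**Theorem 4.1.** *In every model satisfying (H1)-(H4), and from every initial state, the policy $\alpha$ is implementable and*

$$\lim_{n\to\infty}J_n=J^*,\qquad\lim_{n\to\infty}\operatorname{dist}(D_n,\mathcal C)=0\qquad P^\alpha\text{-a.s.} \tag{4.11}$$

*If (H5) also holds, then the number of operations performed up to time $n$ is a.s. $O(n^\gamma)$. The exponent $\gamma$ depends only on the degree of the polynomial in (H5), while the implied constant is random.*

**Proof:** Let $G_{m,r}^\phi$ be the sum of $Y^\phi$ over the excursions of the first $r$ rounds of stage $m$. Its mean is $\sum_x\lfloor r\ell\hat\mu_m(x)\rfloor E_xY^\phi$. Removing the integer part changes the term of index $x$ by at most

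$$\min\big(1,B\hat\mu_m(x)\big)\,MB\,E_xW\le MB\big(B\hat\mu_m(x)E_xW^2\big)^{1/2}\le MB\sqrt{\epsilon_m}.$$

By (4.3), the mean is therefore $r\ell\,\hat\mu_m(\phi_m)+o(B)$, uniformly in $r$. The case $\phi=1$ shows that every late stage contains an excursion. Each excursion has at most $B$ steps, so Lemma 4.4 implies that $\alpha$ is implementable and completes every stage.

For every $\delta>0$, Kolmogorov's inequality and (4.2) give

$$P^\alpha\Big[\max_r|G_{m,r}^\phi-EG_{m,r}^\phi|>\delta B\Big]\le\frac{1}{\delta^2B^2}\sum_{x\in K_m}B\hat\mu_m(x)M^2B^2E_xW^2\le\frac{M^2\epsilon_m}{\delta^2}.$$

Also by (4.2), some excursion of stage $m$ is cut with probability at most $\epsilon_m$. By the Borel-Cantelli Lemma, a.s. the maximum above is $o(B)$ and only finitely many excursions are cut. From some stage on, every transfer then starts in $K$.

Consider the first attempts of the transfers of stage $m$ which start in $K$. By Lemmas 4.4 and 4.5, the sum of $\min(Z',B)$ over these attempts has mean $O(B^{3/4})$. Markov's inequality and the Borel-Cantelli Lemma show that this sum is a.s. less than $B^{7/8}$ for large $m$. None of these attempts is then cut, and the transfers of stage $m$ have total cost $o(B)$.

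Since $|\phi|\le Mc$, the sum of $\phi$ over *all* steps of the first $r$ rounds of stage $m$ is a.s. $r\ell\,\hat\mu_m(\phi_m)+o(B)$, uniformly in $r$. Taking $\phi=c$ and successive values of $r$ shows that a single round costs $o(B)$. Fix a large $m_0$. If time $n$ falls in round $r+1$ of stage $m$, then

$$\sum_{i=1}^n\phi(X_i,U_i)=\sum_{k=m_0}^{m-1}2^k\hat\mu_k(\phi_k)+r\ell\,\hat\mu_m(\phi_m)+o(2^m). \tag{4.12}$$

The choice $\phi=1$ gives $n=2^m+r\ell+o(2^m)$. The choices $\phi=d^i$ give $\operatorname{dist}(D_n,\mathcal C)\to0$, because $\mathcal C$ is a convex cone containing each $\hat\mu_k(d_k)$. The choice $\phi=c$ gives $J_n\to\lim_mj_m$. This limit is at most $J^*$ by Lemma 4.2 and at least $J^*$ by Lemma 2.1, which proves (4.11).

Finally, every late stage $m$ uses only the levels $m-1$ and $m$. It requires $N_m|S_m||U|$ samples, the solution of at most $|K|+1$ linear programs and their duals, and $O(B)$ control steps. Under (H5) this work is polynomial in $B$ [16]. The stage begins at time $(1+o(1))B$, and the finitely many earlier stages take finite work. □

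### Steering and constrained problems

Take $q=1$, $\mathcal I=\emptyset$ and $d=e-V$, where $e$ is a bounded cost. Condition (H4) then says that two elements of $\mathcal M$ give $e$ averages on either side of $V$. This is the bracketing condition of [12], for policies of finite cost $c$. Theorem 4.1 steers the average of $e$ to $V$ at the least possible cost $c$. The bracketing policies need not be known or implementable, and no continuity in a randomization bias is assumed.

In the problems of Nain and Ross [14] and Sennott [17], the objective alone need not be coercive. Such problems are covered as follows. Let $e^0,\dots,e^q\ge0$ be rational costs whose sum, increased by one, satisfies (H1)-(H2), and define $\mathcal M$ with this cost. For rational $V^i$, assume that some $\mu$ in $\mathcal M$ has $\mu(e^i)<V^i$ for all $i\ge1$. Put

$$R^*:=\inf\{\mu(e^0):\ \mu\in\mathcal M,\ \mu(e^i)\le V^i\text{ for }i\ge1\}.$$

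**Corollary 4.1.** *For rational $\delta>0$, run $\alpha$ with $c=1+e^0+\delta\sum_{i\ge1}e^i$ and the inequality constraints $d^i=e^i-V^i$. Then a.s. the constraints are met, and the upper limit of the sample averages of $e^0$ is at most $R^*+\delta\sum_iV^i$. These averages converge a.s. to $R^*$ if there are Lagrange multipliers $\lambda^i>\delta$ such that*

$$\mu(e^0)+\sum_{i\ge1}\lambda^i\big(\mu(e^i)-V^i\big)\ge R^*\qquad\text{for all }\mu\in\mathcal M. \tag{4.13}$$

**Proof:** Conditions (H1)-(H4) hold, and $J^*\le1+R^*+\delta\sum_iV^i$. By Theorem 4.1, any limit point $(\bar e^0,\dots,\bar e^q)$ of the sample averages has $\bar e^i\le V^i$ for $i\ge1$, and

$$\bar e^0+\delta\sum_{i\ge1}(\bar e^i-V^i)\le R^* .$$

This proves the first claim. Lemma 2.1, Fatou's Lemma and (4.13) give $\bar e^0+\sum_i\lambda^i(\bar e^i-V^i)\ge R^*$. Since $\lambda^i>\delta$, the two inequalities force $\bar e^i=V^i$ for $i\ge1$ and $\bar e^0=R^*$. □

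## 5. LIMITS TO IMPLEMENTATION:

Theorem 4.1 concerns sample costs, gives no rate of convergence, and uses a nonstationary policy and a simulator. The two constructions below account for these features.

### Expected costs and stationary policies

The first construction uses the classical diagonal argument of recursion theory.

**Theorem 5.1.** *There is an unconstrained model with computable costs and transitions, satisfying (H1), (H2) and (H5), and an initial state from which a pure stationary policy $g$ has $J(g)=J^*<\infty$, while*

*(a) the number $J^*$ is not computable;*

*(b) every implementable policy $\pi$ has $J(\pi)=\infty$;*

*(c) under every implementable stationary policy, randomized or not, $J_n\to\infty$ a.s.*

**Proof:** Let $U=\{0,1\}$. The states are $a_k$ and $b_{k,u,l}$, with $k,l\ge0$ and $u\in U$, and the initial state is $a_0$. From $a_k$, action $u$ leads to $a_{k+1}$ or $b_{k,u,0}$ with probability $1/2$ each. From $b_{k,u,l}$, either action leads to $b_{k,u,l+1}$ or $a_0$ with probability $1/2$ each.

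The cost is $1+k$ at $a_k$ and $1+k+l$ at $b_{k,u,l}$, with the following surcharge. Let $\mathsf T_0,\mathsf T_1,\dots$ be a standard enumeration of the Turing machines whose output is a bit. If $\mathsf T_k$ halts on input $k$ after exactly $l$ steps, add $4^{k+l+1}$ to the cost of $b_{k,u,l}$ when the output is $u$, and add $2^{l-k}$ otherwise. Conditions (H1) and (H5) hold, since a cost below $b$ requires $k+l<b$.

If the label $u$ is ignored, the state process is the same Markov chain under every policy. A cycle from $a_0$ has mean length $4$, and mean cost $10$ before surcharges. Let $g$ choose at $a_k$ an action different from the output of $\mathsf T_k$ on $k$, if there is one. This policy pays only the smaller surcharges. With $H$ the set of $k$ for which $\mathsf T_k$ halts on $k$, the renewal reward theorem gives

$$J^*=J(g)=\frac52+\frac18\sum_{k\in H}4^{-k}.$$

Approximations to this number would decide membership in $H$, which proves (a). Changing $g$ at one state keeps the mean cycle cost finite, and every state is recurrent under some such modification. Thus (H2) holds.

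Let $\pi$ be implementable. The controlled system can be simulated for any finite number of steps by a Turing machine with fair coins which halts a.s. The two events $[X_{k+2}=b_{k,u,0}]$, $u\in U$, have total probability $2^{-k-1}$. By enumerating coin sequences one can therefore find $u=\psi(k)$ for which this event has probability greater than $\frac132^{-k-1}$.

The function $\psi$ is total and computable, so it is computed by $\mathsf T_k$ for infinitely many $k$. For each such $k$, the machine $\mathsf T_k$ halts on $k$ after some number $l$ of steps, with output $\psi(k)$. At time $n=k+l+2$, the surcharge $4^{n-1}$ is then paid with probability at least $\frac132^{-(n-1)}$. Hence $E^\pi J_n\ge2^{n-1}/(3n)$ for infinitely many $n$, which proves (b).

All these payments occur in the first cycle, whose cost thus has infinite mean. Under a stationary policy the cycles are i.i.d. with mean length $4$, and (c) follows from the strong law. □

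In this model the implementation problem of [12], posed with the expected criterion, has no solution for $g$. Nevertheless, $\alpha$ achieves the same sample cost as $g$ with polynomial work. By (a), there can be no computable rate for the convergence of $J_n$ to $J^*$ in probability.

### The need for a simulator

**Theorem 5.2.** *For every integer $\gamma\ge0$ there is a family of unconstrained models with common $S$, $U$ and $c$, all satisfying (H1), (H2) and (H5), with the following property. If a controller which is not told the model makes a.s. $O(n^\gamma)$ simulator calls up to time $n$ in each of them, then $J_n\to\infty$ a.s. in at least one of them.*

**Proof:** Put $h:=2\gamma+1$. A model is specified by binary words $w_k$ of length $hk$, for $k\ge1$. The states are an origin $o$, the states $(k,w)$ with $w$ a binary word of length at most $hk$, and the states $(k,*)$. Their costs are $1$, $2^{\lceil k/2\rceil}$ and $4^k$, respectively.

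From $o$, the system moves to $(k,\emptyset)$ with probability $2^{-k}$. Each action in $U=\{0,1\}$ is then appended to $w$, until the length is $hk$. The system next returns to $o$, directly if $w=w_k$ and through $(k,*)$ otherwise. There are $O(b^{2h})$ states of cost less than $b$, and (H1) and (H5) hold. Spelling the correct words gives cycles of finite mean cost, from which (H2) follows.

Choose the words $w_k$ independently and uniformly. The successive indices $k$ are i.i.d., and a cycle of index $k$ has length at most $hk+3$. Almost surely, for large $k$, the first cycle of index $k$ is among the first $k^22^k$ cycles, and so is completed by time $3^k$. For large $k$ the controller has by then made at most $k4^{\gamma k}$ simulator calls.

The controller learns about $w_k$ only by testing a word for equality with it, in the simulator or in the system. Given all the other words and all other randomness, the words tested until the first success follow a fixed sequence. The probability that $w_k$ is among the first $k4^{\gamma k}+1$ of them is at most

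$$(k4^{\gamma k}+1)2^{-hk}\le(k+1)2^{-k},$$

which is summable. Hence a.s., for all large $k$, the state $(k,*)$ is visited by time $3^k$. It follows that $J_n\ge4^k/3^{k+1}$ for $3^k\le n<3^{k+1}$. By Fubini's Theorem, $J_n\to\infty$ a.s. in almost every model of the family. □
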